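# Empirical Bayes without Shape Constraints: Stability, Extrapolation and Finite-Sample Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of many questions draws a regression function from a common unknown prior and reveals $n$ binary labels. The Bayes rule for such a question depends on the law of $n+1$ labels, which no question exhibits. Can it be learned anyway? Li and Yang (2026) showed that it can, up to $2^{-n}$, if the functions are monotone in one variable and the law of $n$ labels is known exactly. We remove both hypotheses.

On any covariate space, two priors whose $n$-label laws are within $\varepsilon$ in total variation have $(n+1)$-label laws within $O(\varepsilon\log(e/\varepsilon)+e^{-cn})$. The same quantity bounds the regret of using one prior in place of the other, and both terms are necessary up to the logarithm and the value of $c$. The Bayes rule remains determined for $\Theta(\min\{n,\log(1/\varepsilon)\})$ further labels, and in general no longer.

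With $m$ questions and $K$ candidate priors, the regret is $\sqrt{\log K/m}$ up to a logarithm and the exponential floor. When $n$ is moderately larger than $\log m$, this square root cannot be avoided, but monotonicity removes it. Over all monotone priors, other questions begin to help when $\log m$ reaches order $n^{1/3}$.

## 1 Introduction

Empirical Bayes uses many similar problems as a substitute for knowledge of their prior. With binary labels this plan meets an obstruction that goes back to Robbins (1964). Other problems, called *questions*, reveal at best the law of $n$ labels. Predicting from $n$ labels requires the law of $n+1$. How much is lost in that last step, and what must be assumed to keep the loss small?

The step cannot be avoided by holding out a label. For a uniformly random linear functional on $\mathbb F_2^n$, observed at uniform points, the Bayes risks with $n-1$ and $n$ labels differ by at least $1/32$ for every $n$.

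For coins, Skibinsky (1968) bounded the loss by $2^{-n}$. Li and Yang (2026) extended the bound to monotone recalibration maps, with infinitely many questions. They asked whether the loss tends to zero at all without monotonicity (their open problem 5). They also asked whether the bound is stable enough to give a procedure for finitely many questions (open problem 2). We answer both affirmatively.

**What $n$ labels determine: the next label, under every prior.** Let $\Delta_N$ be the total variation distance between the laws of $N$ labelled examples under two priors. Our main result is
$$
\Delta_{n+1}\ \le\ 400\,\Delta_n\log(e/\Delta_n)+7e^{-n/128}.\tag{1.1}
$$
Nothing is assumed about the dimension, the smoothness, the label noise or the complexity of the priors. So *any* prior that approximately fits the observable law has an approximately optimal posterior mean. Empirical Bayes with binary labels reduces to density estimation.

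The conclusion extends beyond one label. In the language of in-context learning, a prior fitted to accuracy $\varepsilon$ on contexts of length $n$ predicts well at length $n+c\min\{n,\log(1/\varepsilon)\}$. This horizon has the optimal order.

**What finitely many questions deliver: a square root.** If each training question had $n+1$ labels, choosing among $K$ priors would cost $O(\log K/m)$. With $n$ labels the worst-case cost is $(\log K/m)^{1/2+o(1)}$, in a range of $n$ that starts where the exponential floor becomes negligible. For monotone priors the exponent returns to $1$ once $n\gg\log m$. The shape constraint therefore matters for the rate, although identification does not need it.

**Contributions.**

| Result | Priors | Bound | Tight? |
|---|---|---|---|
| Thm. 3.1(i) | all | regret $\lesssim\varepsilon\log(e/\varepsilon)+e^{-cn}$ | up to the logarithm and $c$ |
| Thm. 3.1(ii) | all | horizon $\asymp\min\{n,\log(1/\varepsilon)\}$ | in order |
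| Thm. 3.1(iii) | all | identification regret $\le2^{-n/2}$ | base in $[\sqrt2,e]$ |
| Thms. 4.1, 4.3 | any $K$ | $\sqrt{\log K/m}$, up to a logarithm and the floor | in the exponent, in the range (4.1) |
| Thm. 4.4 | $K$ monotone | $(\log K/m)^{1-o(1)}$ for $n\gg\log m$ | upper bound only |
| Thm. 4.5 | all monotone | transition at $\log m\asymp n^{1/3}$ | in order |

**Related work.** The closest result is that of Li and Yang, which rests on an inequality for sorted vectors. Yang, Hanneke and Carbonell (2013, 2015) show that, with noiseless labels, $d$ examples per task identify a prior on a class of VC dimension $d$. They flip labels one at a time until they reach a pattern the class cannot realize. Step 1 of our proof is a version of that device. The remaining steps supply a substitute when every pattern is possible.

Bogdanov, Mande, Thaler and Williamson (2019) use Chebyshev approximation to show that *symmetric* laws on bit strings with equal small marginals have close larger marginals. Williamson (2026) allows approximate equality. These are finite-population analogues of the coin problem. Without symmetry the statement fails for worst-case sets of coordinates. Inequality (1.1) recovers it for coordinates sampled independently at random.

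For normal means, regret is nearly linear in the squared Hellinger distance between marginals (Jiang and Zhang, 2009; Chen and Wu, 2026). Theorem 4.3 rules out a general inequality of that kind here. Cannella et al. (2026) study length generalization in the number of units, whereas ours is in the number of labels within a unit.

Several of our tools are standard. We use Ingster's second-moment identity and a pairwise-correlation bound of the kind found in statistical query lower bounds (Blum et al., 1994). We also use minimum-distance selection (Yatracos, 1985), Maurey's sampling argument, and Varshamov's greedy construction of codes. Linear dependence plays a role in Theorem 4.3 similar to its role in the Turán construction of Ellis, Ivan and Leader (2024).

**Scope and organization.** Labels are binary, and all questions share one covariate law, which the procedures may use. The constants are not optimized, and we make no claim of computational efficiency. Section 2 fixes notation. Sections 3 and 4 state the results, and Section 5 lists what remains open. Appendices A and B contain the proofs.

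## 2 Setting

Throughout, $c$ and $C$ are positive universal constants that may change between occurrences.

### 2.1 Questions, priors and regret

Let $(\mathcal X,\mu)$ be a standard Borel probability space. A *map* is a measurable $g:\mathcal X\to[0,1]$. A *prior* is a Borel probability measure on the maps, viewed in $L_2(\mu)$. We fix a jointly measurable version of $(g,x)\mapsto g(x)$. When $\mathcal X=[0,1]$, $\mathcal G_{\rm mono}$ denotes the priors on nondecreasing maps.

A question draws $g\sim G$ and then independent pairs $(X_i,Y_i)\in\mathcal X\times\{\pm1\}$, with $X_i\sim\mu$ and $\mathbb P(Y_i=1\mid X_i)=g(X_i)$. Let $L_N(G)$ be the law of the first $N$ pairs, denoted $D_N$. Put
$$
\Delta_N(G,G')=\sup_A|L_N(G)(A)-L_N(G')(A)|,\qquad H_N^2(G,G')=\int\Big(\sqrt{dL_N(G)}-\sqrt{dL_N(G')}\Big)^2 .
$$
Both are nondecreasing in $N$.

A *rule* $\delta$ sends $D_N$ to a map. The posterior mean $\delta_N^G$, set to $1/2$ on data of likelihood zero, attains the Bayes risk $R_N^*(G)$. The *regret* of $\delta$ is
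$$
\operatorname{reg}_N(\delta,G)=\mathbb E_G\|\delta(D_N)-g\|_{L_2(\mu)}^2-R_N^*(G)=\mathbb E_G\|\delta(D_N)-\delta_N^G(D_N)\|_{L_2(\mu)}^2 .
$$

Extend $D_N\sim L_N(G)$ by a pair whose label is drawn from $\delta_N^{G'}$. The resulting law is at distance $\Delta_N$ from $L_{N+1}(G')$, and at distance $\mathbb E_G\|\delta_N^{G'}-\delta_N^G\|_{L_1(\mu)}$ from $L_{N+1}(G)$. The last quantity dominates the regret, so
$$
\operatorname{reg}_N(\delta_N^{G'},G)\le\Delta_N(G,G')+\Delta_{N+1}(G,G').\tag{2.1}
$$

### 2.2 Two benchmarks

Suppose the law of $n$ labels is known to accuracy $\varepsilon$, and we must predict from $n+k$ labels. The unavoidable loss is
$$
\operatorname{Reg}_{n,k}(\varepsilon)=\sup_{G'}\ \inf_\delta\ \sup_{G:\,\Delta_n(G,G')\le\varepsilon}\operatorname{reg}_{n+k}(\delta,G).
$$
For $k=\varepsilon=0$ this is Li and Yang's worst-case identification regret, taken over all priors.

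A *procedure* chooses a rule $\widehat\delta$ from the data of $m$ other questions with $n$ labels each. For a class $\mathcal G$ of priors, put
$$
\mathfrak E_{m,n}(\mathcal G)=\inf_{\widehat\delta}\ \sup_{G\in\mathcal G}\ \mathbb E\operatorname{reg}_n(\widehat\delta,G).
$$
Applying a procedure to each of $m+1$ questions in turn gives the same bound on the compound excess risk.

## 3 What $n$ labels determine: stability and its limits

### 3.1 The stability theorem

Put $\omega_n(\varepsilon)=400\,\varepsilon\log(e/\varepsilon)+7e^{-n/128}$, extended by continuity to $\varepsilon=0$.

**Theorem 3.1 (Stability for all priors).** *Let $G,G'$ be any priors, let $n\ge1$, and suppose $\Delta_n(G,G')\le\varepsilon\le1$.*

1. *(i) Both $\Delta_{n+1}$ and $\operatorname{reg}_n(\delta_n^{G'},G)$ are at most $\omega_n(\varepsilon)$.*
2. *(ii) Let $\ell=\min\{n,\log(1/\varepsilon)\}$. For $0\le k\le c\ell$, both $\Delta_{n+k}$ and $\operatorname{reg}_{n+k}(\delta_{n+k}^{G'},G)$ are at most $Ce^{-\ell/256}$.*
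3. *(iii) If $\varepsilon=0$, the bound in (i) improves to $2^{-n/2}$, and $\Delta_N^2\le2^{1-0.06N}$ for all $N\le5n/4$.*

*If $G'$ is random and $\mathbb E\Delta_n(G,G')\le\varepsilon$, then (i) and (ii) hold in expectation.*

Parts (i) and (ii) come from one linear inequality.

**Lemma 3.2 (Extrapolation inequality).** *Let $k\ge1$ and $r$ be integers with $2k\le r\le(n+k)/2$, and put $M=\sum_{j<k}\binom{2r}{j}$. For any two priors,*
$$
\Delta_{n+k}\ \le\ 3\sqrt M\binom{2r}{k}\Delta_n+7Me^{-r/64}.
$$

**Proof idea.** Take $k=1$. If the $n$-label laws nearly agree, the difference of the $(n+1)$-label densities is nearly a parity $U(x)\prod_iy_i$. A parity has the same size at every label pattern. We may therefore measure $U(x)$ on any half of the patterns we choose.

Split the maps into heavy clusters of correlated functions and a light remainder. There are few heavy clusters, so half of the patterns are uncorrelated with all their centres. Heavy maps almost never produce these patterns. Light maps do, but their contributions to $U$ are nearly orthogonal and sum to an exponentially small function. This gives $\Delta_{n+1}\lesssim n\Delta_n+e^{-cn}$. Conditioning on all but $O(\log(e/\varepsilon))$ pairs turns the factor $n$ into a logarithm.

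### 3.2 Matching lower bounds

**Theorem 3.3 (Limits of identification).** *Let $\mu$ be non-atomic. For $n\ge1$, $k\ge0$ and $0<\varepsilon\le1$,*
$$
\operatorname{Reg}_{n,k}(\varepsilon)\ge\tfrac1{16}\min\{1,2^k\varepsilon\},\qquad
\operatorname{Reg}_{n,0}(0)\ge\tfrac14e^{-n},\qquad
\operatorname{Reg}_{n,k}(0)\ge\tfrac1{16}\ \text{ if }k\ge15n .
$$

Thus both terms of $\omega_n$ are needed. The regret is small for $k\le c\min\{n,\log(1/\varepsilon)\}$ and at least $1/16$ for $k\ge\min\{15n,\log_2(1/\varepsilon)\}$.

For coins, Li and Yang found the exact base $\beta_\star\approx3.583$ of the identification regret. Since $e<\beta_\star$, arbitrary maps are exponentially harder than coins, although their regret still decays exponentially.

## 4 What finitely many questions deliver: rates

### 4.1 A procedure for every prior

Fix candidate priors $G_1,\dots,G_K$ with $K\ge2$. Let $A_{ab}$ be the set where the density of $L_n(G_a)$ exceeds that of $L_n(G_b)$. Let $\widehat L$ be the empirical law of the $m$ questions. Choose the candidate $\widehat G$ that minimizes $\max_{a,b}|L_n(\widehat G)(A_{ab})-\widehat L(A_{ab})|$, and use its posterior mean.

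**Theorem 4.1 (Oracle inequality).** *For every prior $G$, whether or not it is a candidate,*
$$
\mathbb E\operatorname{reg}_n(\delta_n^{\widehat G},G)\le\omega_n(\varepsilon),\qquad
\varepsilon=\min\Big\{1,\ 3\min_a\Delta_n(G,G_a)+3\sqrt{\tfrac{\log K}{m}}\Big\}.
$$
*Theorem 3.1(ii) also holds in expectation, with $G'=\widehat G$ and this $\varepsilon$.*

**Corollary 4.2 (No assumption on the prior).** *For each $n$ there is one procedure with $\limsup_{m\to\infty}\mathbb E\operatorname{reg}_n(\widehat\delta,G)\le2^{-n/2}$ for every prior $G$.*

### 4.2 The square root, and what monotonicity buys

**Theorem 4.3 (The square root is necessary).** *Let $\mu$ be non-atomic and $2\le K\le2^m$. Some class $\mathcal G$ of at most $K$ priors has*
$$
\mathfrak E_{m,n}(\mathcal G)\ \ge\ e^{-C\sqrt{n\log(en)}}\sqrt{\frac{\log K}{m}} .
$$

**Theorem 4.4 (Monotonicity removes it).** *Let $1\le r\le n/4$ be an integer. For every $\mu$ on $[0,1]$ and all $G,G'\in\mathcal G_{\rm mono}$,*
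$$
\operatorname{reg}_n(\delta_n^{G'},G)\le C^r\big[H_n^2(G,G')+(r/n)^{r/3}\big].
$$
*Hence every class of $K\ge2$ monotone priors has $\mathfrak E_{m,n}\le C^r[\log K/m+(r/n)^{r/3}]$.*

To compare the two, let $\Lambda=\log(m/\log K)\to\infty$. In the range
$$
n\ge64\Lambda,\qquad n\log n=o(\Lambda^2),\tag{4.1}
$$
Theorems 4.1 and 4.3 give
$$
\sup_{|\mathcal G|\le K}\mathfrak E_{m,n}(\mathcal G)=\Big(\frac{\log K}{m}\Big)^{1/2+o(1)} .
$$
If $n/\Lambda\to\infty$, take $r=\lceil3\Lambda/\log(n/\Lambda)\rceil=o(\Lambda)$ in Theorem 4.4. This gives the bound $(\log K/m)^{1-o(1)}$ for monotone classes.

**Proof idea.** In Theorem 4.3, a rare type of question carries the unknown information in a small probe region. The type can be recognized only if all $n$ labels fall outside that region. So a training question never shows both its type and the information, while a prediction at a fresh point uses both.

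This construction needs every label to be indispensable. For monotone maps that cannot happen: deleting $r$ random labels typically changes the likelihood by at most a factor $C^r$.

### 4.3 All monotone priors

**Theorem 4.5 (When other questions help).** *Let $\mu$ be non-atomic on $[0,1]$, and write $\mathfrak E=\mathfrak E_{m,n}(\mathcal G_{\rm mono})$.*

1. *(i) If $\log(2m)\le cn^{1/3}$, then $\mathfrak E\asymp n^{-2/3}$.*
2. *(ii) If $\log m\ge Cn^{1/3}$, then $c\,(m^{-4/3}+4^{-n})\le\mathfrak E\le Cm^{-1/6}+7e^{-n/128}$.*
3. *(iii) For all $m$ and $n$, $\mathfrak E\le2^{-n}+C^nm^{-1/5}$.*

*The upper bounds in (ii) and (iii) also hold when $\mu$ has atoms.*

Below the threshold, no procedure improves in order on isotonic regression run on a single question. Above it, $\log(1/\mathfrak E)\asymp\min\{n,\log m\}$. Part (iii) is the form of guarantee requested in Li and Yang's open problem 2.

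## 5 Discussion

The Bayes rule is nearly identified because labels are binary and covariates are random. The geometry of the maps determines how many questions are needed to learn it.

### Open problems

**1. The logarithm and the base.** We do not know whether $\Delta_{n+1}\le C\Delta_n+Ce^{-cn}$. The exact base for arbitrary maps is open, and we do not settle Li and Yang's conjecture that the base for monotone maps is $\beta_\star$.

**2. More than two labels.** With $q\gg n^2$ labels, (1.1) fails: compare random polynomials over $\mathbb F_q$ of degree below $n$ with those of degree at most $n$. Does a version hold for each fixed $q$?

**3. Remaining exponents.** The power of $m$ in Theorem 4.5(ii) is undetermined. So is the worst-case exponent for finite classes when $n$ exceeds the range (4.1).

## References

- Blum, Furst, Jackson, Kearns, Mansour and Rudich (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.
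- Bogdanov, Mande, Thaler and Williamson (2019). Approximate degree, secret sharing, and concentration phenomena. arXiv:1906.00326.
- Cannella, Teh, Han and Polyanskiy (2026). Universal priors: solving empirical Bayes via Bayesian inference and pretraining. arXiv:2602.15136.
- Chen and Wu (2026). Sharp regret–Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.
- Devroye and Lugosi (2001). *Combinatorial Methods in Density Estimation*. Springer.
- Ellis, Ivan and Leader (2024). Turán densities for daisies and hypercubes. arXiv:2401.16289.
- Jiang and Zhang (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* 37.
- Li and Yang (2026). Recalibrating many questions with few labels: minimax rates and identification limits. arXiv:2610.18488.
- Robbins (1964). The empirical Bayes approach to statistical decision problems. *Ann. Math. Statist.* 35.
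- Skibinsky (1968). Minimax estimation of a random probability whose first $N$ moments are known. *Ann. Math. Statist.* 39.
- van der Vaart and Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
- Williamson (2026). Symmetric bounded indistinguishability: hypergeometric smoothing and Hahn polynomials. arXiv:2605.13771.
- Yang, Hanneke and Carbonell (2013). A theory of transfer learning with applications to active learning. *Mach. Learn.* 90.
- Yang, Hanneke and Carbonell (2015). Bounds on the minimax rate for estimating a prior over a VC class from independent learning tasks. arXiv:1505.05231.
- Yatracos (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.

## Appendix A. Proofs for stability and its limits

**Conventions.** Write $f=2g-1$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L_2(\mu)$. Let $\lambda$ be the product of $\mu$ and the uniform law on $\{\pm1\}$. In A.1 and A.2, norms and expectations refer to powers of $\lambda$.

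For a finite signed measure $\nu$ on maps, with total variation norm $\|\nu\|$, put
$$
u_N(x,y)=\int\prod_{i\le N}(1+y_if(x_i))\,d\nu,\qquad U_N(x)=\int\prod_{i\le N}f(x_i)\,d\nu,\qquad\Delta_N(\nu)=\|u_N\|_1 .
$$
For $\nu=(G-G')/2$ we have $\|\nu\|\le1$ and $\Delta_N(\nu)=\Delta_N(G,G')$. Write $y^T=\prod_{i\in T}y_i$.

### A.1 Proof of Lemma 3.2

We prove the inequality for every $\nu$, with the last term multiplied by $\|\nu\|$.

**Step 0 (conditioning).** Let $N=2r$. For a tuple $z$ of $n+k-N$ pairs, define $d\nu_z=\prod_i(1+y_if(x_i))\,d\nu$, the product running over $z$. Fubini's theorem gives
$$
\mathbb E_z\Delta_N(\nu_z)=\Delta_{n+k}(\nu),\qquad\mathbb E_z\Delta_{N-k}(\nu_z)=\Delta_n(\nu),\qquad\mathbb E_z\|\nu_z\|=\|\nu\|.
$$
So it suffices to treat $n+k=N$. By homogeneity we may take $\|\nu\|=1$.

**Step 1 (approximation by a polynomial of low degree).** Put
$$
v=y^{[N]}u_N=\int\prod_{i\le N}(y_i+f(x_i))\,d\nu .
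$$
Let $E_i$ average over $y_i$, and let $\partial_i=I-E_i$. A set subscript denotes a product of these commuting operators. Since $\partial_i$ replaces the $i$-th factor by $y_i$, we have $\|\partial_Sv\|_1=\Delta_n$ whenever $|S|=k$.

Expand $I=\sum_{T\subseteq[N]}\partial_TE_{T^c}$. Group the sets with $|T|\ge k$ by the set $S$ of their $k$ smallest elements. The group of $S$ sums to $E_{[\max S]\setminus S}\,\partial_S$, and each $E_i$ is an $L_1$ contraction. The remaining terms, applied to $v$, form a polynomial $p=\sum_{|T|<k}c_T(x)y^T$. Therefore
$$
\|v-p\|_1\le\binom Nk\Delta_n=:\xi .\tag{A.1}
$$
This step is valid for every $N=n+k$. For $k=1$ we have $p=U_{n+1}$, so
$$
\Delta_{n+1}\le(n+1)\Delta_n+\|U_{n+1}\|_1 .\tag{A.2}
$$

**Step 2 (heavy and light maps).** Let $\eta=4Me^{-r/32}$, and start with $\mathcal H=\emptyset$. As long as some $h:\mathcal X\to[-1,1]$ satisfies
$$
|\nu|\{f\notin\mathcal H:|\langle f,h\rangle|\ge\tfrac12\}\ge\eta,
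$$
add this set to $\mathcal H$ and record $h$. The process stops with centres $h_1,\dots,h_J$, where $J\le1/\eta$. By the stopping condition, for $s\ge r/2$,
$$
\iint_{\mathcal H^c\times\mathcal H^c}|\langle f,f'\rangle|^s\,d|\nu|\,d|\nu|\le\eta+2^{-s}\le5Me^{-r/32}.\tag{A.3}
$$

Define a set that depends only on the first $r$ pairs:
$$
B=\Big\{(x,y):\Big|\frac1r\sum_{i\le r}y_ih_j(x_i)\Big|<\frac14\ \text{ for all }j\le J\Big\}.
$$
For fixed $x$ and uniform $y$, Hoeffding's inequality gives
$$
\mathbb P_y(B^c)\le2Je^{-r/32}\le\frac1{2M}.\tag{A.4}
$$
If instead the pairs are generated by $f$, the variables $y_ih_j(x_i)$ are independent, lie in $[-1,1]$ and have mean $\langle f,h_j\rangle$. For $f\in\mathcal H$ some such mean has absolute value at least $1/2$. Hence
$$
\mathbb P_f(B)\le e^{-r/32}\qquad(f\in\mathcal H).\tag{A.5}
$$

**Step 3 (a test function supported on $B$).** Let $a(x)=(\sum_Tc_T(x)^2)^{1/2}$. Put $q=p/a$, with $q=0$ where $a=0$, and $\psi=q\mathbf 1_B$. There are $M$ monomials, so $|q|\le\sqrt M$.

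Where $a>0$ we have $\mathbb E_yq^2=1$, and (A.4) gives $\mathbb E_y[p\psi]=a\,\mathbb E_y[q^2\mathbf 1_B]\ge a/2$. Also $\mathbb E_y|p|\le a$. With (A.1),
$$
\|p\|_1\le2\,\mathbb E[p\psi]\le2\,|\mathbb E[v\psi]|+2\sqrt M\,\xi .\tag{A.6}
$$

**Step 4 (both parts are small).** Write $v=v_1+v_2$, integrating over $\mathcal H$ and $\mathcal H^c$ respectively. Since $|y_i+f(x_i)|=1+y_if(x_i)$, (A.5) gives
$$
|\mathbb E[v_1\psi]|\le\sqrt M\,e^{-r/32}.
$$

For $|T|<k$, let $I_T=\{r+1,\dots,2r\}\setminus T$, which has at least $r/2$ elements. Because $B$ ignores the last $r$ pairs,
$$
b_T(x):=\mathbb E_y[v_2\mathbf 1_By^T]=\int_{\mathcal H^c}w_T(f;x_1,\dots,x_r)\prod_{i\in I_T}f(x_i)\,d\nu .
$$
Here $w_T=\mathbb E_y\big[\mathbf 1_B\,y^{T\cap[r]}\prod_{i\le r}(y_i+f(x_i))\big]$, so $|w_T|\le1$.

Square $b_T$ and integrate first over the $x_i$ with $i\in I_T$. This produces the factor $\langle f,f'\rangle^{|I_T|}$, so (A.3) gives $\mathbb E b_T^2\le5Me^{-r/32}$. The coefficient vector of $q$ has Euclidean norm at most one. By Cauchy–Schwarz,
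$$
|\mathbb E[v_2\psi]|\le\Big(\sum_{|T|<k}\mathbb Eb_T^2\Big)^{1/2}\le\sqrt5\,Me^{-r/64}.
$$
Combining these bounds with (A.1) and (A.6),
$$
\Delta_N=\|v\|_1\le(1+2\sqrt M)\xi+(2+2\sqrt5)Me^{-r/64}\le3\sqrt M\,\xi+7Me^{-r/64}.\qquad\blacksquare
$$

### A.2 Proof of Theorem 3.1

**(i).** For $n\le2$ the bound exceeds one. Otherwise apply Lemma 3.2 with $k=1$ and
$$
r=\min\{\lceil64\log(e/\varepsilon)\rceil,\ \lfloor(n+1)/2\rfloor\}\ge2 .
$$
This gives $\Delta_{n+1}\le6r\varepsilon+7e^{-r/64}\le393\,\varepsilon\log(e/\varepsilon)+7e^{-n/128}$. The regret bound follows from (2.1).

**(ii).** Bounded $\ell$ is covered by the choice of $C$. For large $\ell$, let $r=\lfloor\ell/2\rfloor$. If $c$ is small enough, then $2(k+1)\le r$ and $\sum_{j\le k+1}\binom{2r}j\le e^{r/128}$. Since $\varepsilon\le e^{-2r}$, Lemma 3.2 with $k+1$ gives
$$
\Delta_{n+k+1}\le3e^{r/64}e^{-2r}+7e^{-r/128}\le10e^{-r/128}.
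$$
Apply (2.1).

In (i) and (ii), $r$ depends only on $(n,\varepsilon)$, and the lemma is linear in $\Delta_n$. So both parts hold in expectation.

**(iii).** Let $\pi$ be the image of $\nu\otimes\nu$ under $(f,f')\mapsto\langle f,f'\rangle$. It is a signed measure on $[-1,1]$ of norm at most one, and $\int t^jd\pi=\|U_j\|_2^2$. Since $|U_j|\le1$ and $U_j=\mathbb E_y[y^{[j]}u_j]$,
$$
\|U_j\|_2^2\le\|U_j\|_1\le\Delta_n\qquad(0\le j\le n).\tag{A.7}
$$
The monic Chebyshev polynomial of degree $n+1$ is bounded by $2^{-n}$ on $[-1,1]$. Its roots lie in that interval, so the absolute values of its coefficients sum to at most $2^{n+1}$. Integrate it against $\pi$ and use (A.2):
$$
\Delta_{n+1}\le(n+1)\Delta_n+\big(2^{-n}+2^{n+1}\Delta_n\big)^{1/2}.\tag{A.8}
$$
With $\Delta_n=0$ and (2.1), this proves the first claim.

For the second, $\Delta_N^2\le\|u_N\|_2^2=\int(1+t)^Nd\pi$, and $\pi$ annihilates polynomials of degree at most $n$. Use the expansion
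$$
(1+\cos\vartheta)^N=2^{-N}\sum_{|j|\le N}\binom{2N}{N+j}\cos j\vartheta
$$
and drop the terms with $|j|\le n$. For $N\le5n/4$,
$$
\Delta_N^2\le2^{1-N}\sum_{i\le N/5}\binom{2N}{i}\le2^{1-0.06N},
$$
because the binary entropy of $1/10$ is below $0.47$. $\blacksquare$

### A.3 Proof of Theorem 3.3

Split $\mathcal X$ into $L$ cells of equal mass, and attach a vector $a_l\in\mathbb F_2^d$ to cell $l$. For $b\in\mathbb F_2^L$, let $G_b$ be the law of the map equal to $\theta\cdot a_l+b_l\in\{0,1\}$ on cell $l$, with $\theta$ uniform. Let $\bar G$ be the average of the $G_b$, which puts independent fair bits on the cells.

If the vectors of the distinct visited cells are linearly independent, the labels have the same law under $G_b$ and $\bar G$. So $\Delta_n(G_b,\bar G)$ is at most the probability of a dependence.

Let $N=n+k$. Let $F$ be the event that a fresh covariate falls in a cell not visited by $D_N$, whose vector is spanned by those of the visited cells. On $F$, the Bayes rule of $G_b$ equals the true bit. For uniform $b$, that bit is fair and independent of the data. Hence every rule satisfies
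$$
\max_b\operatorname{reg}_N(\delta,G_b)\ge\mathbb P(F)/4 .
$$

*First bound.* Take $d=n+\lceil\log_2(1/\varepsilon)\rceil$, and give each vector to equally many cells. The dependence probability is at most $2^{n-d}\le\varepsilon$.

The number of linear relations among $N$ uniform vectors is $2^{N-\mathrm{rank}}$. Its mean is at most $1+t$, where $t=2^{N-d}\ge2^k\varepsilon/2$. By Jensen's inequality, a fresh vector lies in their span with probability $\mathbb E2^{\mathrm{rank}-d}\ge t/(1+t)$. This is at least $\frac14\min\{1,2^k\varepsilon\}$. The fresh cell has been visited with probability at most $N/L$. Let $L\to\infty$.

*Second bound.* Take $L=n+1$ and $d=n$, with the standard basis vectors and their sum. Any $n$ of them are independent, and $\mathbb P(F)\ge(n+1)!/(n+1)^{n+1}\ge e^{-n}$.

*Third bound.* Let $s=\lfloor N/16\rfloor\ge n$, $L=64s$ and $d=8s$. Since $\sum_{j\le s}\binom Lj\le(64e)^s<2^d$, we can choose the vectors greedily so that any $s$ are independent.

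Among $N+1$ vectors, at most $d$ lie outside the span of the others. Put $t=N/(16s)\in[1,2)$. By exchangeability,
$$
\mathbb P(F)\ge1-\frac NL-\frac dN=1-\frac t4-\frac1{2t}\ge\frac14 .\qquad\blacksquare
$$

## Appendix B. Proofs for finitely many questions

### B.1 Proof of Theorem 4.1 and Corollary 4.2

The minimum-distance inequality (Devroye and Lugosi, 2001, Theorem 6.3) states that
$$
\Delta_n(G,\widehat G)\le3\min_a\Delta_n(G,G_a)+2\max_{a,b}|\widehat L(A_{ab})-L_n(G)(A_{ab})|.\tag{B.1}
$$
By Hoeffding's lemma the maximum has mean at most $\sqrt{\log(2K^2)/(2m)}$. Hence $\mathbb E\Delta_n(G,\widehat G)\le\varepsilon$, and Theorem 3.1 applies.

For the corollary, fix a countable $L_1(\mu)$-dense set of maps. Enumerate the finitely supported priors on it with rational weights. They are dense for $\Delta_n$, since point masses at $g$ and $g'$ are within $n\|g-g'\|_{L_1(\mu)}$. With the first $m+1$ of them as candidates, $\mathbb E\Delta_n(G,\widehat G)\to0$. Apply (A.8) and (2.1). $\blacksquare$

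### B.2 Proof of Theorem 4.3

**Step 1 (construction).** Let $w=\lceil\sqrt{n\log(en)}\rceil$, $J=\lceil n/w\rceil$ and $d=\lfloor\log_2K\rfloor$. Write $n=w_1+\dots+w_J$ with $1\le w_j\le w$.

Split $\mathcal X$ into $J$ *blocks* and $d$ *probes*. Block $j$ has mass $w_j/(n+1)$ and consists of equal cells indexed by $\mathbb F_2^{w_j}$. Each probe has mass $1/(d(n+1))$.

Define a prior $G_*$ as follows. Choose $j$ uniformly, then a nonzero $\theta\in\mathbb F_2^{w_j}$ uniformly. The map equals $\theta\cdot x$ on block $j$, zero on the other blocks, and $1/2$ on the probes.

For $b\in\{0,1\}^d$, let $g_b$ be zero on all blocks and equal to $b_l$ on probe $l$. The prior $G_b$ returns $g_b$ with probability
$$
\gamma=\sqrt{\frac{d}{6J2^wm}}\le\frac12,
$$
and otherwise draws from $G_*$. There are $2^d\le K$ such priors.

**Step 2 (neighbours are hard to distinguish).** Let $b,b'$ differ only at $l$. Condition on the $n$ covariates, and let $s$ of them lie in probes. If probe $l$ is not visited, the two label laws agree.

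Otherwise $s\ge1$, so some block $j$ holds fewer than $w_j$ points. Some nonzero $\theta$ vanishes on all of them. Therefore every label pattern that is negative off the probes has probability at least $\alpha=2^{-s}/(2J2^w)$ under both priors.

The two label laws differ at only two patterns, both of this kind, by $\gamma$ each. Their squared Hellinger distance is thus at most $2\gamma^2/(4\alpha)=\gamma^22^sJ2^w$. Moreover,
$$
\mathbb E\big[2^s\mathbf 1\{\text{probe }l\text{ is visited}\}\big]\le\frac{2n}{d(n+1)}\Big(1+\frac1{n+1}\Big)^{n-1}\le\frac6d .
$$
So $H_n^2(G_b,G_{b'})\le1/m$. The laws $P,P'$ of the $m$ training questions have Hellinger affinity at least $(1-\frac1{2m})^m\ge\frac12$. By Le Cam's inequality, $\int\min(dP,dP')\ge1/8$.

**Step 3 (their Bayes rules differ).** Let $p$ be the probability that each block $j$ receives exactly $w_j$ covariates and that these form a basis. A uniform square matrix over $\mathbb F_2$ is invertible with probability above $1/4$. Using $(t/e)^t\le t!\le e\sqrt t\,(t/e)^t$,
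$$
p\ge4^{-J}\,n!\prod_j\frac{(w_j/(n+1))^{w_j}}{w_j!}\ge e^{-1}(4e\sqrt w)^{-J}.
$$

Let $A$ be the event that this happens and all labels are negative. No map in the support of $G_*$ is compatible with $A$. Hence $A$ has probability $\gamma p$ under $G_b$, and on $A$ the posterior mean is $g_b$. The law of the data given $A$ does not depend on $b$.

Let $t_l$ be the mean prediction of $\widehat\delta$ on probe $l$ given $A$. It is a function of the training data. Jensen's inequality gives
$$
\operatorname{reg}_n(\widehat\delta,G_b)\ge\frac{\gamma p}{d(n+1)}\sum_l(t_l-b_l)^2 .
$$
Since $t^2+(t-1)^2\ge1/2$, Step 2 shows that $\mathbb E(t_l-b_l)^2$ averages at least $1/32$ over $b$. So $\mathfrak E_{m,n}\ge\gamma p/(32(n+1))$. Both $w$ and $J\log(4e\sqrt w)$ are $O(\sqrt{n\log(en)})$, which proves the theorem. $\blacksquare$

### B.3 Proof of Theorem 4.4

From here on, densities are taken with respect to $\mu$ times counting measure, with $p_g(x,1)=g(x)$ and $p_g(x,-1)=1-g(x)$. We use the following entropy bound (van der Vaart and Wellner, 1996, Theorem 2.7.5).

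> **(E)** For every $\mu$ and $0<\rho\le1$, the nondecreasing maps are covered by $e^{C/\rho}$ brackets of $L_2(\mu)$-width $\rho$.

For a tuple $z$ of pairs, let $P(z)$ and $P'(z)$ be its densities under $G$ and $G'$. Put $Z=(P+P')/2$ and $u=(P-P')/2$. Let $a_N=\int u^2/Z$, integrated over $N$-tuples. Then $|u|\le Z$ and $a_N\le H_N^2$.

**Step 1 (reduction to $a_{n+1}$).** Fix $z$ and $x$. Write $\delta,\delta'$ for the two posterior means at $x$, and $u_\pm=u(z,(x,\pm1))$. Direct expansion gives
$$
P(\delta-\delta')=2(1-\delta')u_+-2\delta'u_-,\qquad P'(\delta-\delta')=2(1-\delta)u_+-2\delta u_- .
$$
So $\max(P,P')\,|\delta-\delta'|\le2\max|u_\pm|$, and $P(\delta-\delta')^2\le4(u_+^2+u_-^2)/Z(z)$. Appending a pair cannot increase $Z$. Hence, for any two priors,
$$
\operatorname{reg}_n(\delta_n^{G'},G)\le4a_{n+1}.\tag{B.2}
$$

**Step 2 (random labels can be deleted).** Let $N=n+1$ and $\kappa=4r/N<1$. Tuples with $Z(z)<8^{-N}$ contribute at most $4^{-N}$ to $a_N$. Fix any other tuple $z$.

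List its positive pairs by increasing covariate, and its negative pairs by decreasing covariate. For every nondecreasing $g$, the loss $-\log p_g(z_i)$ is nonincreasing along each list.

Call an $r$-set $R\subseteq[N]$ *balanced* if it contains at most a fraction $\kappa$ of every initial segment of each list. For uniform $R$, these fractions form a reverse martingale of mean $r/N$ along each list. By Doob's inequality, $R$ is balanced with probability at least $1-2\cdot\frac14=\frac12$.

Each superlevel set of the loss is a union of two initial segments. Integrating over levels, a balanced $R$ therefore satisfies $\prod_{i\notin R}p_g(z_i)\le(\prod_ip_g(z_i))^{1-\kappa}$ for every nondecreasing $g$. Write $z_{-S}$ for $z$ with the pairs in $S$ deleted. By Jensen's inequality, for all $S\subseteq R$,
$$
Z(z_{-S})\le Z(z_{-R})\le Z(z)^{1-\kappa}\le8^{4r}Z(z).\tag{B.3}
$$

**Step 3 (a pilot estimate).** By (E), the nondecreasing maps have an $L_1(\mu)$-net of radius $n^{-1/3}$ and size $e^{Cn^{1/3}}$. Select $h$ from it by minimum distance, using the $N-r\ge n/2$ pairs $z_{-R}$.

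Inequality (B.1), applied to single pairs, and Hoeffding's inequality give $\mathbb P_g(\|g-h\|_{L_1(\mu)}>Cn^{-1/3}+2t)\le e^{-nt^2}$. So, uniformly over nondecreasing $g$,
$$
\mathbb E_g\|g-h\|_{L_1(\mu)}^r\le C^r(r/n)^{r/3}.
$$

**Step 4 (expansion around the pilot).** With $\nu=(G-G')/2$, put
$$
e_R(z)=\int\prod_{i\notin R}p_g(z_i)\prod_{i\in R}(p_g-p_h)(z_i)\,d\nu .
$$
Expanding the second product gives $e_R=u+b_R$, where
$$
b_R(z)=\sum_{\emptyset\ne S\subseteq R}(-1)^{|S|}u(z_{-S})\prod_{i\in S}p_h(z_i).
$$
Step 3 gives $\int|e_R|\le C^r(r/n)^{r/3}$.

At each $z$, either $|u|\le2|e_R|$ or $|u|\le2|b_R|$. Since $|u|\le Z$, it follows that $u^2/Z\le2|e_R|+4b_R^2/Z$. For balanced $R$, Cauchy–Schwarz, $p_h\le1$ and (B.3) give
$$
\frac{b_R^2}{Z}\le2^r8^{4r}\sum_{\emptyset\ne S\subseteq R}\frac{u(z_{-S})^2}{Z(z_{-S})}\prod_{i\in S}p_h(z_i).
$$
Because $h$ depends only on $z_{-R}$, each summand integrates to $a_{N-|S|}\le H_n^2$.

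Average over $R$, losing a factor $2$ for balance. Since $4^{-N}\le(r/n)^{r/3}$, we obtain $a_N\le C^r[H_n^2+(r/n)^{r/3}]$. With (B.2) this is the first claim.

For the second, choose among the $K$ priors by maximum likelihood. Markov's inequality for the square root of the likelihood ratio gives $\mathbb P(H_n^2>t)\le Ke^{-mt/2}$. So $\mathbb EH_n^2\le2(1+\log K)/m$. $\blacksquare$

### B.4 Proof of Theorem 4.5

We quote three results of Li and Yang (2026).

- **(F1)** For non-atomic $\mu$, isotonic regression from $N$ pairs has risk at most $CN^{-2/3}$. Some $\Pi_N\in\mathcal G_{\rm mono}$ has $R_N^*(\Pi_N)\ge cN^{-2/3}$. These are their pooled-fit lemma and the shared hypercube in their lower bound, with one question.
- **(F2)** $\mathfrak E\ge1/(8\binom{2n}n)$ for every $m$. This is their finite-$m$ corollary.
- **(F3)** Let $\zeta_0<\dots<\zeta_n$ be the zeros of the Chebyshev polynomial of degree $n+1$. If $-1\le s_0\le\dots\le s_n\le1$, then $\prod_i|s_i-\zeta_i|\le2^{-n}$. This is their diagonal-domination lemma, rescaled.

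**Step 1 (a reference density).** Apply (E) to $\frac2\pi\arcsin\sqrt g$, truncating the brackets to $[0,1]$. To a bracket $[\varphi_-,\varphi_+]$ associate the envelope
$$
b(x,1)=\sin^2(\pi\varphi_+(x)/2),\qquad b(x,-1)=\cos^2(\pi\varphi_-(x)/2).
$$
After rescaling $\rho$, we get $e^{C/\rho}$ envelopes such that each nondecreasing $g$ has one with $p_g\le b$ and $\int(\sqrt b-\sqrt{p_g})^2\le\rho^2$. For this envelope,
$$
\int b+\int\frac{p_g^2}{b}=2+\int\frac{(b-p_g)^2}{b}\le2+4\rho^2 .
$$
So the product of the two integrals on the left is at most $e^{4\rho^2}$.

Take $\rho=n^{-1/3}$, and let $Q$ be the uniform mixture of the densities $(b/\!\int b)^{\otimes n}$. Then
$$
\int\frac{(p_g^{\otimes n})^2}{Q}\le e^{C/\rho+4n\rho^2}\le e^{Cn^{1/3}}=:\Gamma .
$$

**Step 2 (a finite list of priors).** Fix $\alpha\in(0,1]$ and $G\in\mathcal G_{\rm mono}$. Draw $s=\lceil\Gamma/\alpha^2\rceil$ maps independently from $G$. The density of their uniform mixture differs from that of $L_n(G)$ by at most $\Gamma/s$ in expected squared $L_2(1/Q)$ norm. By Cauchy–Schwarz, some such mixture is within $\alpha$ in total variation.

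Replace each map by a fixed nondecreasing representative of its envelope at $\rho=\alpha/\sqrt n$. Squared Hellinger distance is subadditive over products, so this costs at most $2\alpha$.

We obtain a $3\alpha$-net of $\mathcal G_{\rm mono}$ for $\Delta_n$, made of monotone priors, with $\log K\le Cs\sqrt n/\alpha$. Taking $\alpha=m^{-1/5}$ in (B.1) gives
$$
\mathbb E\Delta_n(G,\widehat G)\le e^{Cn^{1/3}}m^{-1/5}.\tag{B.4}
$$

**Step 3 (parts (ii) and (iii)).** If the constant in (ii) is large enough, the right side of (B.4) is at most $m^{-2/11}$. Theorem 3.1(i) then gives the upper bound.

Under a point-mass prior, the regret is the risk of estimating one map from $(m+1)n$ pairs. Since $n\le m$ in this regime, (F1) gives $\mathfrak E\ge cm^{-4/3}$. Together with (F2), this proves (ii).

For (iii), sort the $n+1$ covariates and apply (F3) to the values of $f$. Expand the product and integrate against $\nu$:
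$$
|U_{n+1}(x)|\le2^{-n}+\sum_{S\subsetneq[n+1]}|U_{|S|}(x_S)| .
$$
By (A.7) and (A.2), $\Delta_{n+1}\le2^{-n}+(2^{n+1}+n+1)\Delta_n$. Combine this with (2.1) and (B.4).

**Step 4 (part (i)).** The upper bound is (F1). For the lower bound, draw $2m$ maps independently from $\Pi_n$, and let $G$ be uniform on this list.

With probability at least $1/2$, the target question uses an index that no training question uses. Conditionally on the indices, its map then has law $\Pi_n$ and is independent of the training data. So the risk of any procedure, averaged over the list, is at least $R_n^*(\Pi_n)/2$.

On the other hand, fix the list and let $I$ denote mutual information. The chain rule and Pinsker's inequality give
$$
\log(2m)\ge I(g;D_{n+1})\ge2\sum_{j=0}^nR_j^*(G)\ge2(n+1)R_n^*(G).
$$
Therefore
$$
\mathfrak E\ge\frac12\Big(R_n^*(\Pi_n)-\frac{\log(2m)}{n+1}\Big).
$$
By (F1), this is of order $n^{-2/3}$ when $\log(2m)\le cn^{1/3}$ with $c$ small enough. $\blacksquare$
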